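# On the Concentration of Minimax Loss and the Convergence Rate of a Prediction Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators are compared by their risks but incur losses. For a scalar location parameter the two behave differently, while in several smoothing problems they agree asymptotically. In this article we show that the rate of convergence decides which case occurs. The data are i.i.d., and the loss is an excess prediction loss that satisfies a Bernstein condition and controls the chi-square divergence from a fitted distribution. Examples are density estimation with densities bounded away from zero and infinity, and bounded regression with a known design and Normal errors. No entropy or smoothness condition is imposed. If the minimax risk $R(n)$ is regularly varying, then all minimax quantiles of the loss are asymptotic to $R(n)$ if and only if $nR(n)\to\infty$. In that case no estimator beats $R(n)$ by a fixed factor, uniformly over the model, with more than exponentially small probability, and the sharp minimax constant does not depend on how the loss is weighted. For convex classes of such densities regular variation is not needed: the conclusion holds exactly when the class is infinite dimensional.

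**Keywords:** loss optimality, risk optimality, minimax quantile, strong converse, validation, reverse hypercontractivity

## 1 Introduction

Adaptive methods are usually judged against one of two benchmarks. One is the estimator with the smallest risk. The other is the estimator with the smallest loss on the sample at hand. Whether these differ in large samples depends on whether the loss of a good estimator remains random, and minimax theory raises the same question. A minimax risk bounds an average. It does not exclude an estimator that does much better than that average on half of all samples.

Li (1987) showed that loss and risk agree asymptotically for linear smoothers under conditions that force a slow rate. However, Stone (1977) found that cross-validation fails to choose between the mean and the median. Altman and Léger (1995) traced such failures to the rate of convergence. For asymptotically Normal location estimators, they showed that a validation sample is loss optimal at rates slower than $\sqrt n$ and is not even risk optimal at rate $\sqrt n$. They also observed that risk optimality does not imply loss optimality for a Normal mean. These results concern particular criteria and estimators. They leave open whether the $\sqrt n$ boundary belongs to the estimation problem itself.

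The exact minimax results that we know of come from explicit solutions. For example, Tsybakov (1997) extended Pinsker's (1980) constant for ellipsoids to general loss functions. Kerkyacharian et al. (2014), Venkataramanan and Johnson (2018) and Esposito (2026) bound the probability of a small loss by reduction to testing. Ma, Verchand and Samworth (2024) determine minimax quantiles in many models up to constant factors, and their general comparison of quantile levels costs constant factors in both loss and sample size. Concentration theorems are available for particular procedures, such as least squares over a convex set (Chatterjee, 2014) and posterior overlaps in perturbed Bayesian models (Barbier, 2021).

In this article we compare minimax quantiles with the minimax risk, with leading constant one, without computing either. We assume that prediction loss can be validated at a fast rate and that an accurate estimate yields an accurate simulator of the data. We show that an accuracy reached only occasionally with $n$ observations can be reached with high probability with $(1+\gamma)n$ observations, up to a factor $1+\gamma$ and a remainder of order $1/n$. For a regularly varying minimax risk this gives a zero–one law precisely when the rate is slower than $\sqrt n$.

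The construction selects among refits by validation, as in the confidence boosting of Schapire (1990) and Mehta (2017). Those methods use disjoint samples and so multiply the sample size. Our refits overlap almost completely, and we analyze them by reverse hypercontractivity (Borell, 1982; Mossel, Oleszkiewicz and Sen, 2013). The idea of deriving strong converses from such inequalities comes from Liu, van Handel and Verdú (2020), who refined the blowing-up method of Ahlswede, Gács and Körner (1976) in information theory.

The paper is organized as follows. In Section 2, we prove the comparison, the zero–one law and its converse, and apply them to convex classes of densities and to loss optimality. Section 3 shows by two examples what happens when the simulation condition is weakened. Section 4 contains our conclusions.

## 2 Equivalence of Loss and Risk at Slow Rates

Let $Z_1,Z_2,\ldots$ be i.i.d. from an unknown $P$ in a model $\mathcal P$. An action $a\in\mathcal A$ has prediction loss $\ell(a,z)\ge0$ at a new datum $z$. Suppose $\theta(P)\in\mathcal A$ minimizes the expected prediction loss. The estimation loss is
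$$L_P(a)=E_P\,\xi_a,\qquad \xi_a=\ell(a,Z)-\ell(\theta(P),Z).$$
All spaces are standard Borel, all maps are measurable, and estimators may be randomized. The minimax risk is
$$R(n)=\inf_T\sup_{P\in\mathcal P}E_PL_P(T),$$
where $T$ ranges over estimators based on $n$ observations. It is nonincreasing, and we assume that it is positive and finite. For squared error, the $\sqrt n$ rate corresponds to $R(n)$ of order $1/n$.

The best guaranteed probability of a loss below $x$ times the minimax risk is
$$\Pi_n(x)=\sup_T\inf_{P\in\mathcal P}P\{L_P(T)\le xR(n)\}.$$
We say that the *zero–one law* holds if $\Pi_n(x)\to0$ for every $x<1$ and $\Pi_n(x)\to1$ for every $x>1$. Equivalently, the minimax quantile of the loss at each fixed level is asymptotic to $R(n)$.

Write $\chi^2(P\|Q)=E_Q(dP/dQ)^2-1$. We use the following conditions, each required for all $P\in\mathcal P$ and $a\in\mathcal A$.

- **(V)** There is $v>0$ such that $\log E_P\exp\{h[\xi_a-L_P(a)]\}\le vh^2L_P(a)$ for $|h|\le1/v$.
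- **(S)** There are known distributions $Q_a$ such that $\chi^2(P\|Q_a)\le\kappa\min\{L_P(a),1\}$.
- **(D)** There is a known distribution $Q$ such that $\chi^2(P\|Q)\le\kappa$.

Condition (S) implies (D). Put $\lambda_n=1$ when (S) is assumed, and $\lambda_n=\log n$ when only (D) is assumed.

**Remark 1** These conditions hold for every subclass of the following models. In each case (V) follows from $e^x\le1+x+x^2$ for $|x|\le1$, after integrating out the errors in (b) and (c).

(a) Let $\mathcal A$ be the densities with $0<b\le a\le B$ relative to a probability measure $\mu$, and let the true density $f$ belong to $\mathcal A$. With $\ell(a,z)=\|a\|^2-2a(z)+2B$, the estimation loss is the integrated squared error $\|a-f\|^2$. Condition (V) holds with $v=4B$. Since $\int(f-a)^2/a\,d\mu\le\|a-f\|^2/b$, (S) holds with $\kappa=B^2/b$. Projection onto $\mathcal A$ reduces the loss, so restricting estimators to $\mathcal A$ costs nothing.

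(b) Let $Y=f(X)+e$, where $X$ has a known law $\mu$, the error $e$ is independent $N(0,\sigma^2)$ with $\sigma$ known, and $|f|,|a|\le B$. Use squared prediction error. Condition (S) follows from $\chi^2(P_f\|P_a)=\int[e^{(f-a)^2/\sigma^2}-1]\,d\mu$. A Normal location model with a bounded mean is a special case.

(c) In (b), let the design on $[0,1]^d$ and the centered error distribution be unknown, with uniformly bounded densities and uniformly sub-Gaussian errors. Then (V) holds, and (D) holds with $Q$ the product of a uniform and a Cauchy distribution.

We first need an inequality about perturbed samples. The inequality of Mossel, Oleszkiewicz and Sen (2013) concerns redrawing observations from $P$, which a statistician cannot do. Lemma 1 shows that almost all of the redrawing can be replaced by erasure. The rate of redrawing then enters only through its logarithm. (Nair and Wang, 2017, study the binary erasure channel without redrawing.)

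Add a symbol $\emptyset$ to the sample space. For $0<\epsilon\le1/2$, $\Lambda\ge1$ and $\tau=e^{-\Lambda}$, define
$$K(z,\cdot)=(1-\epsilon-\tau)\delta_z+\tau P+\epsilon\delta_\emptyset,\qquad P'=(1-\epsilon)P+\epsilon\delta_\emptyset .$$
Let $K^N$ apply $K$ independently to $N$ coordinates, and let $E'$ denote expectation under the product of copies of $P'$.

**Lemma 1** *Let $q=\epsilon/(6\Lambda)$. For every bounded $F\ge0$,*
$$E\left[\{K^NF(Z_1,\ldots,Z_N)\}^{-q}\right]\le 1/E'(F^q). \tag{1}$$

**Proof:** By monotone convergence we may assume that $F$ is bounded away from zero.

First let $N=1$. Put $s=\epsilon+\tau$, $\beta=\tau/(1-\epsilon)$ and $y=y(x)=(1-s)x+s$. We claim that for $x>0$,
$$\phi(x)=\frac{1-y^{-q}}q+\tau(x-1)-(1-\epsilon)\frac{x^q-1}q\ \ge\ 0. \tag{2}$$
We have $\phi(1)=0$ and
$$\phi'(x)=(1-\epsilon)\left[(1-\beta)y^{-1-q}+\beta-x^{q-1}\right].$$
If $x<1$, then $x^{1-s}\le y\le1$. Since $2q\le s$,
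$$(1-\beta)y^{-1-q}+\beta\le y^{-1-q}\le x^{-(1-s)(1+q)}\le x^{q-1},$$
so $\phi'(x)\le0$.

If $x=e^g>1$, then $1\le y\le x$, and therefore
$$x^{1-q}\left[(1-\beta)y^{-1-q}+\beta\right]\ge x^{-2q}\left[(1-\beta)x/y+\beta x\right]\ge x^{-2q}\max\{x/y,\ \beta x\}.$$
When $1+g\le3\Lambda$, we have $\log(x/y)\ge s(1-e^{-g})\ge\epsilon g/(1+g)\ge2qg$. Otherwise $g\ge2\Lambda$, and $\log(\beta x)\ge g-\Lambda\ge g/2\ge2qg$. In both cases $\phi'(x)\ge0$. This proves (2).

Both sides of (1) have the same homogeneity, so scale $F$ to make $\tau EF(Z)+\epsilon F(\emptyset)=s$. Then $KF(z)=y(F(z))$. By concavity of $x^q$,
$$\tau[EF(Z)-1]=\epsilon[1-F(\emptyset)]\le\epsilon[1-F(\emptyset)^q]/q .$$
Substitute $x=F(Z)$ in (2) and take expectations. This gives $E(KF)^{-q}\le2-E'(F^q)\le1/E'(F^q)$.

For $N>1$, write $\|\cdot\|_q$ for the $L^q$ mean over the last $N-1$ coordinates under $P'$, and let $K_1$ act on the first coordinate. Put $G(z')=\|F(z',\cdot)\|_q$. By induction, the expectation in (1) given $Z_1=z$ is at most $\|K_1F(z,\cdot)\|_q^{-q}$. The reverse Minkowski inequality gives $\|K_1F(z,\cdot)\|_q\ge KG(z)$. Applying the case $N=1$ to $G$ completes the proof. ∎

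Our selection criterion is average prediction loss on a validation sample $Z_1^*,\ldots,Z_m^*$, with a penalty for position in a list. Given actions $a_1,a_2,\ldots$, let $\hat a$ be the first minimizer of
$$\frac1m\sum_{i=1}^m\ell(a_k,Z_i^*)+\frac{2v\log k}{\epsilon m}. \tag{3}$$
A minimizer exists because $\ell\ge0$. The next bound is a standard hold-out argument (see, for example, Massart, 2007).

**Lemma 2** *Assume (V) and $0<\epsilon\le1/2$. For a fixed list, a fixed $k$ and $t>0$, with probability at least $1-3e^{-t}$,*
$$L_P(\hat a)\le(1+4\epsilon)L_P(a_k)+\frac{4v(\log k+t)}{\epsilon m}.$$

**Proof:** Put $h=\epsilon/v$ and $L_j=L_P(a_j)$, and let $\bar\xi_j$ be the validation mean of $\xi_{a_j}$. By (V), the exponentials of $hm[(1-\epsilon)L_j-\bar\xi_j]$ and of $hm[\bar\xi_j-(1+\epsilon)L_j]$ have expectation at most 1. Except with probability $(1+\pi^2/6)e^{-t}$, the first quantity is at most $2\log j+t$ for every $j$, and the second is at most $t$ for $j=k$. If $\hat k$ is the selected index, then
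$$hm(1-\epsilon)L_{\hat k}\le hm\bar\xi_{\hat k}+2\log\hat k+t\le hm\bar\xi_k+2\log k+t\le hm(1+\epsilon)L_k+2\log k+2t .$$
Divide by $hm(1-\epsilon)$. ∎

Now let $T$ be any estimator based on $n$ observations. Take a training sample $\mathbf Z$ of size $N=\lceil n/(1-\epsilon)\rceil\le2n$ and a distribution $Q$. The distribution $Q$ may be random and may depend on $\mathbf Z$ in any way. A *round* consists of three steps.

1. Draw $I$ with $\Pr(I=i)=2^{-i}$, $i\ge1$. Independently for each training observation, erase it with probability $\epsilon$, replace it by a draw from $Q$ with probability $e^{-I}$, and otherwise keep it.
2. Apply $T$ to the first $n$ entries that were not erased. If there are fewer than $n$, return a fixed action $a_0$.
3. Repeat steps 1 and 2 with fresh randomization to obtain $a_1,a_2,\ldots$. Select $\hat a$ by (3), using $m$ observations that are independent of $\mathbf Z$, $Q$ and the list.

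**Lemma 3** *Assume (V) and $0<\epsilon\le1/2$. Suppose $P\{L_P(T)\le r\}\ge\delta>0$, and put $u=\log(2/\delta)$ and $A=56v/\epsilon^2$. For each integer $\Lambda\ge1$ and each $t\ge1$, with probability at least $1-5e^{-t}$,*
$$L_P(\hat a)\le(1+4\epsilon)r+\frac Am\left\{\Lambda(u+t)+ne^{-\Lambda}\chi^2(P\|Q)\right\}. \tag{4}$$

**Proof:** For a sequence with at least $n$ unerased entries, let $F$ be the probability, over the randomization in $T$, that step 2 returns an action with loss at most $r$. Put $F=0$ for other sequences.

A median of a binomial variable is at least the integer part of its mean (Kaas and Buhrman, 1980). Under $P'$, therefore, at least $n$ entries survive with probability at least $1/2$, and the survivors are i.i.d. from $P$. Thus $E'(F^q)\ge E'F\ge\delta/2$. By Lemma 1 and Markov's inequality, with probability at least $1-e^{-t}$,
$$w_P:=K^NF(\mathbf Z)\ge\exp\{-6\Lambda(u+t)/\epsilon\}. \tag{5}$$

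Condition on $(\mathbf Z,Q)$ and write $\chi^2=\chi^2(P\|Q)$, which we may take to be finite. Let $w_Q$ be defined like $w_P$, with replacements drawn from $Q$. The likelihood ratio between the two perturbation schemes is the product of $dP/dQ$ over the replaced entries. Its second moment under the $Q$ scheme is $(1+\tau\chi^2)^N$. Since $0\le F\le1$, the Cauchy–Schwarz inequality gives
$$w_P^2\le w_Q\exp(2ne^{-\Lambda}\chi^2).$$

Each candidate has loss at most $r$ with conditional probability $w\ge2^{-\Lambda}w_Q$. The first index $k$ at which this happens is geometric. Hence $k\le1+t/w\le e^t/w$, except with probability $e^{-t}$. Together with (5), this yields
$$\log k+t\le2t+\Lambda+\frac{12\Lambda(u+t)}\epsilon+2ne^{-\Lambda}\chi^2\le\frac{14}\epsilon\left\{\Lambda(u+t)+ne^{-\Lambda}\chi^2\right\}.$$
Apply Lemma 2 conditionally on $\mathbf Z$, $Q$ and the list. ∎

Under (S), the output of one round provides a better simulator for the next. Iterating removes the logarithm that a fixed simulator would leave. For $0<\gamma<1$, write $n^+=\lfloor(1+\gamma)n\rfloor$.

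**Theorem 1** *Assume (V) and either (S) or (D), and let $0<\gamma<1$. There is a constant $C$, depending only on $\gamma$, $v$ and $\kappa$, with the following property. For $n\ge C$ and any estimator $T$ based on $n$ observations, there is an estimator $T^*$ based on $n^+$ observations such that, for all $P\in\mathcal P$, $r\ge0$, $\delta>0$ and $t\ge1$, the inequality $P\{L_P(T)\le r\}\ge\delta$ implies*
$$P\left\{L_P(T^*)>(1+\gamma)r+C\lambda_n\frac{\log(1/\delta)+t}n\right\}\le e^{-t}. \tag{6}$$
*The same $T^*$ serves for all $P$, $r$, $\delta$ and $t$.*

**Proof:** Put $\epsilon=\gamma/8$. It suffices to prove (6) with $u$ in place of $\log(1/\delta)$ and $5e^{-t}$ on the right. We can then replace $t$ by $t+2$ and enlarge $C$.

Under (D), use one round with the given $Q$ and $m=\lceil\epsilon n\rceil$, and take $\Lambda=\lceil\log n\rceil$ in (4).

Under (S), put $J=\lceil\log_4n\rceil$ and perform rounds numbered $j=J,J-1,\ldots,1$. All rounds use the same training sample. Round $j$ uses a new validation sample of size $m_j=\lceil\epsilon n2^{-j}\rceil$ and the simulator $Q_{\hat a_{j+1}}$. Here $\hat a_j$ denotes the output of round $j$, and $\hat a_{J+1}=a_0$. Put $T^*=\hat a_1$. In either construction, at most $(1+3\epsilon)n+J+1$ observations are used, which is at most $n^+$ for large $n$.

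Write $\rho=r+(u+t)/n$ and $\chi_j=\chi^2(P\|Q_{\hat a_{j+1}})$. Put $C_1=2+3A/\epsilon$, and choose $Y\ge\max\{1,\kappa\}$ so that $Y\ge5\kappa C_1(3+\log Y)$. In round $j$, apply Lemma 3 with $t+j$ in place of $t$ and with
$$\Lambda_j=\lceil\log(Y4^j)\rceil\le j(3+\log Y)\quad(j\ge2),\qquad \Lambda_1=\lceil\log(8AY/\epsilon^2)\rceil\vee1 .$$
All $J$ bounds hold except with probability $5\sum_{j\ge1}e^{-t-j}\le5e^{-t}$. We show by downward induction that, on this event,
$$\chi_j\le Y4^j\rho. \tag{7}$$

For $j=J$, this follows from $\chi_J\le\kappa$ and $\rho\ge1/n\ge4^{-J}$. Suppose (7) holds for some $j\ge2$. Then $e^{-\Lambda_j}\chi_j\le\rho$. Also $u+t+j\le2jn\rho$. Thus (4) gives
$$L_P(\hat a_j)\le2\rho+\frac{A2^j}\epsilon(2j\Lambda_j+1)\rho\le C_1j^22^j(3+\log Y)\rho .$$
By (S), the choice of $Y$ and the bound $j^22^{-j}\le9/8$, we get $\chi_{j-1}\le\kappa L_P(\hat a_j)\le Y4^{j-1}\rho$. This proves (7).

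In the last round, the divergence term in (4) is at most $(2A/\epsilon)e^{-\Lambda_1}4Y\rho\le\epsilon\rho$. Therefore
$$L_P(T^*)\le(1+4\epsilon)r+\epsilon\rho+\frac{2A\Lambda_1(u+t+1)}{\epsilon n}\le(1+\gamma)r+\frac{C(u+t)}n .$$
∎

**Remark 2** Consider the Normal location model with a bounded mean. Suppose $n^p(T_n-\theta)$ has a nondegenerate Normal limit and $p<1/2$, as in Theorem 1 of Altman and Léger (1995). For each $\eta>0$, the event $(T_n-\theta)^2\le\eta n^{-2p}$ has positive limiting probability. Our Theorem 1 then gives $T_n^*-\theta=o_P(n^{-p})$. So the randomness of the loss of a slow estimator is itself a source of improvement. The next result turns this observation into a bound for arbitrary models.

**Theorem 2** *Assume (V) and either (S) or (D), and let $0<\gamma<1$. There is $C=C(\gamma,v,\kappa)$ such that the following hold for $n\ge C$.*

*(i) For every estimator $T$ based on $n$ observations and every $r\ge0$,*
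$$\inf_{P\in\mathcal P}P\{L_P(T)\le r\}\le\exp\left\{2-\frac{n[R(n^+)-(1+\gamma)r]}{C\lambda_n}\right\}. \tag{8}$$

*(ii) There is an estimator $S$ based on $n^+$ observations such that, for all $t\ge1$,*
$$\sup_{P\in\mathcal P}P\left\{L_P(S)>(1+\gamma)R(n)+\frac{C\lambda_nt}n\right\}\le e^{-t}. \tag{9}$$

**Proof:** Integrating (6) over $t$ gives
$$E_PL_P(T^*)\le(1+\gamma)r+C\lambda_n[2+\log(1/\delta)]/n. \tag{10}$$
Let $\delta$ be the left side of (8), which we may assume is positive. The supremum over $P$ of the left side of (10) is at least $R(n^+)$. Rearranging gives (i).

For (ii), put $\gamma'=\gamma/7$ and choose $T$ with maximum risk at most $(1+\gamma')R(n)$. By Markov's inequality, its loss is at most $(1+\gamma')^2R(n)$ with probability at least $\gamma'/(1+\gamma')$ under every $P$. Apply Theorem 1 with $\gamma'$, and note that $(1+\gamma')^3\le1+\gamma$. ∎

Theorem 2 needs no regularity of $R$. To state its consequences at a single sample size, call $R$ *slow* if $nR(n)/\lambda_n\to\infty$, and *steady* if
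$$\lim_{\gamma\downarrow0}\liminf_{n\to\infty}R(n^+)/R(n)=1 .$$
Every regularly varying sequence is steady.

**Corollary 1** *Assume (V) and either (S) or (D), and suppose $R$ is slow.*

*(i) If $R$ is steady, the zero–one law holds. More precisely, for each positive $x\ne1$ there is $c>0$ such that, for large $n$,*
$$\left|\Pi_n(x)-1\{x>1\}\right|\le\exp\{-cnR(n)/\lambda_n\}.$$

*(ii) Suppose $R$ is steady. Let $w\ge0$ be nondecreasing, continuous at 1 and of at most exponential growth. Then*
$$\inf_T\sup_{P\in\mathcal P}E_P\,w\!\left(L_P(T)/R(n)\right)\to w(1).$$

*(iii) Without steadiness, for each positive $x\ne1$ and each $\eta>0$, the set of $n$ with $|\Pi_n(x)-1\{x>1\}|>\eta$ has logarithmic density zero.*

**Proof:** Put $n^-=\lfloor n/(1+\gamma)\rfloor$. If $R$ is steady, we can choose $\gamma$ so that $R(n^-)/R(n^+)$ is eventually as close to 1 as we please. For $x<1$, take $r=xR(n)$ in (8). For $x>1$, apply (9) at sample size $n^-$, with $t$ a small multiple of $nR(n)/\lambda_n$. This proves (i).

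For (ii), part (i) shows that the lower limit is at least $w(x)$ for each $x<1$. For each $x>1$, (9) at sample size $n^-$ gives estimators with
$$\sup_PP\{L_P(S)/R(n)>x+b_nt\}\le e^{-t}\qquad(t\ge1),$$
where $b_n\to0$. The growth condition then bounds the upper limit by $w(x')$ for every $x'>x$. Let $x$ and $x'$ tend to 1.

For (iii), put $\Delta_k=\log[R(k)/R(k+1)]\ge0$. This term contributes to $\log[R(n^-)/R(n^+)]$ only when $(k+1)/(1+\gamma)\le n<(k+1)(1+\gamma)$. For large $k$, the reciprocals of these $n$ sum to at most $3\gamma$. Slowness gives $\sum_{k<2M}\Delta_k\le\log M+O(1)$. Hence
$$\sum_{2\le n\le M}n^{-1}\log[R(n^-)/R(n^+)]\le3\gamma\log M+O(1).$$
Thus $R(n^-)/R(n^+)\le e^{\sqrt\gamma}$ outside a set of upper logarithmic density at most $3\sqrt\gamma$. For small $\gamma$, the proof of (i) applies outside this set. Let $\gamma\downarrow0$. ∎

We now turn to the necessity of a slow rate. At rate $\sqrt n$, simulated observations cannot be reliably distinguished from real ones. An estimator can therefore behave, with probability bounded away from zero, as though it had a much larger sample.

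**Theorem 3** *Assume (S). For all integers $n,k\ge1$, there is an estimator $T$ based on $n$ observations such that*
$$\inf_{P\in\mathcal P}P\{L_P(T)\le5R(kn)\}\ge\tfrac14\exp\{-5\kappa k\,nR(n)\}. \tag{11}$$
*If (V) also holds and $R$ is regularly varying, then*
$$\text{the zero–one law holds if and only if } nR(n)\to\infty .$$
*If, in addition, $nR(n)\to\infty$ and the index of regular variation is negative, then $-\log\Pi_n(x)$ is of exact order $nR(n)$ for each $0<x<1$.*

**Proof:** Choose estimators $T_1$ and $T_k$, based on $n$ and $kn$ observations, with maximum risks at most $\frac54R(n)$ and $\frac54R(kn)$. Define $T$ by computing $T_1$, appending $(k-1)n$ draws from $Q_{T_1}$ to the sample, and applying $T_k$.

If the appended draws came from $P$, the event
$$\mathcal E=\{L_P(T_1)\le5R(n),\ L_P(T_k)\le5R(kn)\}$$
would have probability at least $1/2$. Given $T_1$ with $L_P(T_1)\le5R(n)$, the likelihood ratio for the appended draws has second moment at most $[1+5\kappa R(n)]^{kn}$. By the Cauchy–Schwarz inequality, the actual probability of $\mathcal E$ satisfies
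$$1/4\le\Pr(\mathcal E)\exp\{5\kappa knR(n)\}.$$
This proves (11).

Let $R$ have index $-\alpha$, so that $R(kn)/R(n)\to k^{-\alpha}$. If $nR(n)\to\infty$, Corollary 1 gives the zero–one law. Otherwise $\alpha\ge1$ and $nR(n)$ is bounded along a subsequence. Taking $k=11$ in (11) shows that $\Pi_n(1/2)$ is bounded away from zero along that subsequence.

For the last assertion, choose $k$ with $5k^{-\alpha}<x$ and combine (11) with Corollary 1(i). ∎

For convex classes of densities, steadiness is automatic and the dichotomy becomes geometric.

**Corollary 2** *Let $\mathcal F$ be a convex class of densities relative to a probability measure $\mu$, with at least two distinct elements and with $0<b\le f\le B$ for all $f\in\mathcal F$. Under integrated squared error, the zero–one law holds if and only if $\mathcal F$ is infinite dimensional. In that case the conclusions of Corollary 1(i) and (ii) hold with $\lambda_n=1$.*

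**Proof:** Conditions (V) and (S) hold by Remark 1(a).

Suppose $\mathcal F$ has dimension at least $d$. By convexity it contains the cube
$$\Big\{g+\eta\sum_{i=1}^d\omega_i\varphi_i:\ \omega\in\{0,1\}^d\Big\}$$
for some $g$, some orthonormal $\varphi_1,\ldots,\varphi_d$ and all small $\eta$. Take $\eta^2=b/(2n)$. Adjacent vertices give product laws with Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Assouad's lemma (Tsybakov, 2009, Chapter 2) yields
$$R(n)\ge bd/(32n)\qquad\text{for large }n. \tag{12}$$

If the dimension is exactly $d<\infty$, estimating the $d$ coefficients by sample means gives $R(n)\le Bd/n$. By (12), there is a fixed $k$ with $5R(kn)\le R(n)/2$ for large $n$. Then (11) contradicts the zero–one law.

If the dimension is infinite, (12) shows that $R$ is slow. To prove steadiness, fix $g\in\mathcal F$ and put $\beta=(1+\gamma)^{-2}$. Build a sample of size $n^+$ by taking, independently at each position, the next unused observation with probability $\beta$ and a draw from $g$ otherwise. With an unlimited supply of observations, this sample would be i.i.d. from $\beta f+(1-\beta)g\in\mathcal F$. More than $n$ observations are needed only with probability $e^{-cn}$, for some $c=c(\gamma)>0$, and in that event we output $g$.

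Otherwise, apply a nearly minimax estimator $T$ to the constructed sample and project $[T-(1-\beta)g]/\beta$ onto $\mathcal A$. This gives
$$R(n)\le(1+\gamma)^4R(n^+)+B^2e^{-cn}.$$
By (12) the last term is $o(R(n))$, so $R$ is steady. Now apply Corollary 1. ∎

**Remark 3** Corollary 2 covers infinite dimensional Hölder, Sobolev and Besov balls, and classes of monotone or convex densities, subject to the bounds $b\le f\le B$. It does not evaluate $R(n)$, or show that $R(n)$ divided by a power of $n$ converges. It shows that a sharp minimax result for one weighting of the error determines the others. For example, the minimax value of $E\|\hat f-f\|^s$ is asymptotic to $R(n)^{s/2}$ for every $s>0$.

Finally, we return to the relation between risk optimality and loss optimality. Since Theorem 1 holds separately at each $P$, it can be averaged over a prior. Let $R_\pi(n)$ be the Bayes risk for a prior $\pi$ on $\mathcal P$, assumed positive and finite, and let $E_\pi$ denote expectation over both $P$ and the data.

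**Corollary 3** *Assume (V) and either (S) or (D), and suppose $R_\pi$ is slow and steady. Let $T_n$ be risk optimal, in the sense that $E_\pi L_P(T_n)/R_\pi(n)\to1$. Then*
$$E_\pi\left|L_P(T_n)-E_PL_P(T_n)\right|=o(R_\pi(n)).$$
*Moreover, let $\Omega_n$ be any finite family of estimators based on the same $n$ observations, with $T_n\in\Omega_n$ and $\lambda_n\log|\Omega_n|=o(nR_\pi(n))$. Then*
$$E_\pi\Big[L_P(T_n)-\min_{S\in\Omega_n}L_P(S)\Big]=o(R_\pi(n)).$$

**Proof:** Write $L_{\min}$ for the minimum. Fix $0<\delta<1$ and let $r(P)$ be its lower $\delta$-quantile under $P$. An estimator chosen uniformly from $\Omega_n$ has loss at most $r(P)$ with probability at least $\delta/|\Omega_n|$. Apply (10) to this estimator and average over $\pi$. We obtain
$$R_\pi(n^+)\le(1+\gamma)E_\pi r+o(R_\pi(n)).$$
Steadiness gives $\liminf E_\pi r/R_\pi(n)\ge1$. Since $P\{L_{\min}<r(P)\}\le\delta$, we also have
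$$(1-\delta)E_\pi r\le E_\pi L_{\min}\le E_\pi L_P(T_n).$$
Letting $\delta\downarrow0$ proves the second assertion.

For the first, take $\Omega_n=\{T_n\}$ and write $L=L_P(T_n)$. Then
$$E_\pi|L-r|=E_\pi L-E_\pi r+2E_\pi(r-L)_+\le\left[\frac{2\delta}{1-\delta}+o(1)\right]R_\pi(n).$$
Use $E_\pi|L-E_PL|\le2E_\pi|L-r|$ and let $\delta\downarrow0$. ∎

**Remark 4** Suppose also that $L_P(T_n)/R_\pi(n)$ is bounded away from zero in probability. Then $L_P(T_n)/L_{\min}\to1$ in probability under the joint law of $P$ and the data. This is the ratio that Altman and Léger use to define loss optimality. In this Bayesian sense, risk optimality implies loss optimality at slow rates, for nonlinear estimators as well as linear ones.

**Remark 5** Condition (V) says that the loss can be assessed by prediction. Our results make no claim about estimating a density at a point or estimating its mode, where slow rates coexist with nondegenerate limiting errors. We also make no claim of computational efficiency for $T^*$.

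## 3 Examples

Two exact calculations show the role of the simulation conditions. In both, a rare observation carries a large amount of information.

*1. A slow rate and (V) are not enough.* Let $\theta\in\{-1,1\}^{\mathbb N}$. Each observation is $(X,\theta_X,H,\theta_1,\ldots,\theta_H)$, where $X$ and $H$ are independent positive integers with
$$\Pr(X=j)=\mu_j=cj^{-3/2},\qquad \Pr(H\ge j)=1/j .$$
For $a\in[-1,1]^{\mathbb N}$, use the prediction loss $(a_X-\theta_X)^2$. It lies in $[0,4]$ and vanishes at $a=\theta$, so (V) holds with $v=4$.

Consider the estimator that copies the observed coordinates and sets the others to zero. It has constant risk and is Bayes for independent fair signs, so it is minimax. Therefore
$$R(n)=\sum_j\mu_j(1-\mu_j)^n(1-1/j)^n\sim c\sqrt\pi\,n^{-1/2}.$$
Its loss is at most $2c(\max_iH_i)^{-1/2}$, and $\max_iH_i\ge4n$ with probability tending to $1-e^{-1/4}$. Since $1/\sqrt\pi<0.6$, we have $\liminf\Pi_n(0.6)>0$. The zero–one law fails although the risk is regularly varying and the rate is polynomially slower than $\sqrt n$.

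*2. Under (D) alone, the logarithm in Theorem 1 is necessary.* The constant in Theorem 1 depends only on $(\gamma,v,\kappa)$, so the model may vary with $n$. Let $j\in\{1,\ldots,n\}$ be unknown, let $e_j$ be the $j$th unit vector, and put $\nu^2=(\log n)/(4n)$. Each observation is $(Y,H)$, where $Y\sim N(\nu e_j,I_n)$ and, independently, $H=j$ with probability $1/n$ and $H=0$ otherwise.

Squared prediction error for $Y$ satisfies (V) with $v=2$. Let $Q$ be the product of $N(0,I_n)$ and the law of $H$ averaged over $j$. Then $1+\chi^2(P\|Q)=e^{\nu^2}(2-1/n)$, so (D) holds with $\kappa=2$.

With $n$ observations, $j$ is revealed with probability greater than $1/2$, and the loss can then be made zero. With $2n$ observations, all the $H_i$ are zero with probability at least $1/16$. On that event, Fano's inequality bounds the average probability of misidentifying $j$ from below by
$$1-(n\nu^2+\log2)/\log n\ \ge\ 1/2\qquad(n\ge16).$$
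If the mean nearest to an estimate is the wrong one, the loss is at least $\nu^2/2$. Hence $R(2n)\ge(\log n)/(256n)$. Comparison with (10), at $r=0$ and $\delta=1/2$, shows that $\lambda_n=\log n$ cannot be replaced by a sequence of smaller order.

## 4 Conclusion

Altman and Léger found that prediction based selection criteria change their behavior at rate $\sqrt n$. Under conditions (V) and (S), we have shown that the same boundary governs the estimation problem itself. When the minimax risk is regularly varying and the rate is slower than $\sqrt n$, the minimax loss has a sharp threshold at the minimax risk. At rate $\sqrt n$ or faster it does not. For convex classes of densities bounded away from zero and infinity, this is exactly the distinction between infinite and finite dimension.

The reason is that a favorable sample can be imitated. One erases a small fraction of the data, simulates a few observations, refits, and validates. For a fixed success probability, the additive cost of the search is of order $1/n$, which is negligible precisely when the rate is slow.

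When only a dominating distribution is known, as in regression with an unknown bounded design density, the cost is of order $(\log n)/n$, and this cannot be improved in general. We have not determined the width of the threshold. It would be of interest to know whether its relative width for convex classes is of order $[nR(n)]^{-1/2}$.
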